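# The Exact Worst-Case Accuracy of Cooperative Output Regulation of Discrete-Time Minimum-Phase Linear Multi-Agent Systems over Directed Networks with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the regulated outputs of a discrete-time linear multi-agent system can be held to zero, and to one another, under bounded disturbances and measurement noise. The leader's matrix, the directed graph and the known constant link delays are arbitrary, and messages are unrestricted. The followers may differ, but each has one input and one regulated output, is minimum phase, and satisfies a detectability condition. We first show that given tolerances can be met by some distributed control law, possibly nonlinear and time-varying, if and only if a convex $\ell_1$ cost along every walk is at most the sum of the tolerances along that walk. Any strictly larger tolerances are met by a linear distributed observer together with a static max–min function of its residuals. We then find the sharp worst-case loss of linear control laws, which can be proportional to the number of followers. Finally, for identical agents of relative degree one with exact relative state measurements, we give a combinatorial formula for the optimum and show that it is NP-hard to approximate within any constant factor.

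## I. Introduction

Cooperative output regulation requires a group of followers to track references and reject disturbances produced by a leader that most of them cannot access. Su and Huang [2] solved the continuous-time problem with a distributed observer. Huang [1] treated the discrete-time leader $v(t+1)=Sv(t)$ with an adaptive distributed observer, which passes $S$ through the network along with $v$, and proposed systems with delays as the next problem.

In [1], the error in a follower's copy of $S$ acts as a disturbance, and the analysis rests on its decay. Drifting parameters, unmodeled inputs and sensor noise do not decay. In discrete time, news of them also travels at a finite speed, whatever the gains. The basic question then becomes quantitative: which bounds on the regulated outputs $e_i$, and on the mismatches $e_i-e_j$, can a distributed control law guarantee?

For one scalar estimation error, linear estimators are optimal by Smolyak's theorem [12]. For mismatches, the known results concern growth rates, restricted control laws or special dynamics. Linear laws on strings and tori were studied in [3], [4]. Farnam and Sarlette [5] allowed nonlinear communicating laws, identical along a chain of double integrators, and showed that the peak spacing error grows at least linearly with its length. For drifting clocks on undirected graphs, the best skew between neighbors is logarithmic in the diameter [6]–[8]. Exact optima on general graphs are known for drift-free clocks [9], [10], where all data can be pooled before anyone acts. We know of no exact answer for general linear agents acting on different information.

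This paper makes three contributions.

1. For detectable, minimum-phase followers with one input and one regulated output, we find the exact optimum over all distributed laws, on every directed graph with constant delays (Theorem 1). Finite-dimensional time-invariant laws of one explicit form approach it.
2. Linear laws lose at most a factor $2\Theta$, where $\Theta$ is the largest distance from the leader in the graph of tolerances. Over the class of systems and disturbance norms considered, this factor is best possible (Theorem 2).
3. For identical agents of relative degree one with exact relative state measurements, the optimum has a combinatorial formula (Theorem 3). Even there it is NP-hard to approximate, and linear laws can lose an unbounded factor (Theorem 4).

Several of our tools come from elsewhere. Chains of indistinguishable runs are standard in distributed computing [6], [9], [11]. Parametrization by residuals and $\ell_1$–$\ell_\infty$ duality are standard in $\ell_1$ control [16], where nonlinear laws are known to help for vector outputs [13]. Our walk cost is the offline cost of convex body chasing [15]. The offsets in our law are work functions [14], and its maximum over walks is a shortest-path potential of the kind used in [9], [10]. What is new is that this offline cost equals the optimum of the nonlinear distributed problem.

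**Notation.** We fix any norm $|\cdot|$ on the disturbance space, with dual norm $|\cdot|_*$. The space $\ell_1$ consists of the sequences of row vectors $T(s)$, $s\ge0$, with $\|T\|=\sum_s|T(s)|_*<\infty$. Its dual consists of the bounded sequences $w(t)$, $t\le0$, with
$$\|w\|=\sup_t|w(t)|,\qquad \langle T,w\rangle=\sum_{s\ge0}T(s)w(-s).$$
For a signal $w$ on $t\ge0$, we put $w^t(-s)=w(t-s)$ for $s\le t$, and $w^t(-s)=0$ otherwise. The symbol $\mathrm{col}$ stacks vectors.

## II. Problem Formulation

Consider the leader and the $N$ followers
$$
\begin{aligned}
v(t+1)&=Sv+G_0w,\\
x_i(t+1)&=A_ix_i+B_iu_i+E_iv+G_iw,\\
e_i(t)&=C_ix_i+D_iu_i+F_iv,\qquad i=1,\dots,N,
\end{aligned}\tag{1}
$$
where $u_i$ and $e_i$ are scalars. The vector $w$ collects all unmodeled disturbances and noises. It is *admissible* if $|w(t)|\le1$ for all $t$. We put $x_0=v$ and $e_0=0$.

The communication digraph $\bar{\mathcal G}$ has the nodes $0,\dots,N$, and no edge enters the leader $0$. The set of in-neighbors of $i$ is $\bar{\mathcal N}_i$, and the edge $(j,i)$ has an integer delay $\tau_{ji}\ge1$. Let $d_{ji}$ be the least total delay of a directed path from $j$ to $i$, with $d_{ii}=0$, and let $\mathcal U_i=\{j:d_{ji}<\infty\}$.

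Agent $i=0,\dots,N$ measures
$$
y_{mi}(t)=\sum_{s=0}^{\bar\tau}\sum_{j=0}^N M_{ijs}\,x_j(t-s)+H_iw(t).\tag{2}
$$
Here $M_{ijs}=0$ unless $j\in\{0,i\}$, or $j\in\bar{\mathcal N}_i$ and $s\ge\tau_{ji}-1$. Thus local and relative measurements are both allowed, but a neighbor's input is not sensed before its message arrives. An *initial condition* consists of the values $x_j(t)$ for $0\le j\le N$ and $-\bar\tau\le t\le0$.

A *distributed control law* has the form
$$
\begin{aligned}
z_i(t)&=g_i\big(t,z_i(t-1),y_{mi}(t),z_j(t-\tau_{ji}),\,j\in\bar{\mathcal N}_i\big),&&0\le i\le N,\\
u_i(t)&=h_i(t,z_i(t)),&&1\le i\le N,
\end{aligned}\tag{3}
$$
with fixed values of $z_i(t)$ for $t<0$. The state sets and the maps are arbitrary and may depend on all the data of the problem. With unit delays, this class contains the laws of [1]. A law is *linear* if $g_i$ and $h_i$ are affine for each $t$.

The tolerances are given by a connected undirected graph $\mathcal P$ on $\{0,\dots,N\}$ with weights $\theta_{ij}$, scaled so that $\theta_{ij}\ge1$. An edge $\{0,i\}$ bounds $e_i$, and an edge between followers bounds their mismatch. The graph $\mathcal P$ need not be related to $\bar{\mathcal G}$. Let $\Theta$ be the largest weighted distance from node $0$ in $\mathcal P$.

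**Problem 1.** Given $\gamma\ge0$, find a law (3) with the following properties.

- **(P1)** If $w=0$, then $e_i(t)\to0$ for all $i$ and all initial conditions.
- **(P2)** If $w$ is admissible and $v$ is bounded, then all $x_i$ and $u_i$ are bounded.
- **(P3)** For every edge $\{i,j\}$ of $\mathcal P$ and every $R>0$,
$$\limsup_{t\to\infty}\ \sup\,|e_i(t)-e_j(t)|\le\gamma\theta_{ij},$$
where the supremum is over admissible $w$ and initial conditions of norm at most $R$.

The *upstream system* of follower $i$ consists of the equations for $v$ and for $x_j$, $y_{mj}$, $j\in\mathcal U_i$. It involves no other follower. We use two assumptions.

**Assumption 1.** For each follower $i$, every solution of its upstream system with zero inputs, zero disturbance and zero measurements tends to zero.

**Assumption 2.** For each follower $i$:

(a) the transfer function from $u_i$ to $e_i$ is nonzero, with relative degree $r_i\ge0$ and first nonzero Markov parameter $b_i$;

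(b) the follower is minimum phase, that is, $A_i-B_ib_i^{-1}C_iA_i^{r_i}$ is Schur.

**Remark 1.** Assumption 1 holds in the setting of [1], where $y_{m0}=v$, the leader reaches every follower, and each follower is detectable from its local measurement. The eigenvalues of $S$ are not restricted here. Assumptions 1 and 2(a) are in force throughout. Assumption 2(b), which [1] does not need, is used only to obtain (P2).

## III. Hidden Motions and the Distributed Observer

We begin with what a follower cannot learn in time to act on it. A *motion hidden from follower $i$* is a bounded solution $(v,(x_j)_{j\in\mathcal U_i},w)$ of its upstream system on $t\le0$, with zero inputs, such that
$$
y_{mj}(t)=0\quad\text{for all } j\in\mathcal U_i \text{ and } t\le-r_i-d_{ji}.
$$
Define $\mathcal T_0=\{0\}$ and, for each follower, the closed affine set
$$
\mathcal T_i=\{T\in\ell_1:\ \langle T,w\rangle=e_i(0)\text{ for every motion hidden from } i\}.\tag{4}
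$$

**Lemma 1.** Fix a law (3), a time $\bar t\ge0$, and a motion hidden from $i$ with $e_i(0)=\eta$. Shift the motion so that it ends at $\bar t$. Suppose that two closed-loop runs differ by the shifted motion in the initial condition of the upstream system and in the disturbance on $[0,\bar t]$. Then their values of $e_i(\bar t)$ differ by $\eta$.

*Proof:* We show by induction on $t$ that the runs have the same $z_j(t)$ whenever $j\in\mathcal U_i$ and $t\le\bar t-r_i-d_{ji}$. This holds for $t<0$.

Take such a pair $(j,t)$ with $t\ge0$. For $a\in\bar{\mathcal N}_j$ we have $d_{ai}\le\tau_{aj}+d_{ji}$. By the induction hypothesis, $z_a$ agrees up to time $t-\tau_{aj}$, and $z_j$ agrees up to time $t-1$. So do the corresponding inputs. By linearity of (1), every state that appears in $y_{mj}(t)$ differs between the runs exactly by the shifted motion. Since the motion is hidden, $y_{mj}(t)$ agrees, and hence so does $z_j(t)$.

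Thus $u_i$ agrees up to time $\bar t-r_i$. Later inputs do not affect $e_i(\bar t)$. $\square$

Next we construct an observer. Every agent relays measurements and inputs along paths of least delay. At time $t$, follower $i$ then has
$$Y_i(t)=\mathrm{col}\big(y_{mj}(t-d_{ji}),\,j\in\mathcal U_i\big).$$
It also has the vector $U_i(t)$ consisting of $u_i(t-1)$ and of $u_j(t-d_{ji})$ for the other followers $j\in\mathcal U_i$.

Let $\bar d$ be $1+\bar\tau$ plus the largest finite $d_{ji}$. Let $\xi_i(t)$ stack

- $v(t-s)$ for $0\le s\le\bar d$;
- $w(t-s)$ for $1\le s\le\bar d$;
- $x_j(t-s)$ for the followers $j\in\mathcal U_i$ and $\max\{d_{ji}-1,0\}\le s\le\bar d$.

By (1), (2) and the triangle inequality for $d$, there are constant matrices such that, for $t\ge\bar d$,
$$
\begin{aligned}
\xi_i(t+1)&=\mathbf A_i\xi_i(t)+\mathbf B_iU_i(t+1)+\mathbf G_iw(t),\\
Y_i(t)&=\mathbf C_i\xi_i(t)+\mathbf H_iw(t),\\
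e_i(t+r_i)&=\mathbf F_i\xi_i(t)+b_iu_i(t)+\sum_{s=0}^{r_i-1}\mathbf J_{is}w(t+s).
\end{aligned}\tag{5}
$$
This is the upstream system with delay lines attached, so $(\mathbf C_i,\mathbf A_i)$ is detectable by Assumption 1. Choose $\mathbf L_i$ such that $\mathbf A_i-\mathbf L_i\mathbf C_i$ is Schur. The distributed observer, with residual $\nu_i$, and the input are
$$
\begin{aligned}
\hat\xi_i(t)&=\mathbf A_i\hat\xi_i(t-1)+\mathbf B_iU_i(t)+\mathbf L_i\nu_i(t-1),\\
\nu_i(t)&=Y_i(t)-\mathbf C_i\hat\xi_i(t),\\
u_i(t)&=b_i^{-1}\big(\psi_i(t)-\mathbf F_i\hat\xi_i(t)\big).
\end{aligned}\tag{6}
$$
All stored quantities start at zero. The term $\psi_i(t)$, to be designed, is a continuous function of present and past residuals.

For $t\ge\bar d$, the error $\tilde\xi_i=\xi_i-\hat\xi_i$ satisfies
$$
\tilde\xi_i(t+1)=\mathbf A_i\tilde\xi_i+\mathbf G_iw-\mathbf L_i\nu_i,\qquad
\nu_i=\mathbf C_i\tilde\xi_i+\mathbf H_iw.\tag{7}
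$$
This system is stable and contains no control input.

A *filter* $Q$ is a finitely supported sequence of row vectors, acting by $(Q\nu_i)(t)=\sum_{s\ge0}Q(s)\nu_i(t-s)$. Put
$$
e_i^Q(t+r_i)=\mathbf F_i\tilde\xi_i(t)+\sum_{s=0}^{r_i-1}\mathbf J_{is}w(t+s)+(Q\nu_i)(t).
$$
Then (5) and (6) give
$$
e_i(t+r_i)=e_i^0(t+r_i)+\psi_i(t).\tag{8}
$$
So $e_i^Q$ is the regulated output produced by the linear choice $\psi_i=Q\nu_i$. Let $T_i^Q\in\ell_1$ be its impulse response from $w$. Since (7) is stable, there is $\lambda\in(0,1)$ such that
$$
|e_i^Q(t)-\langle T_i^Q,w^t\rangle|\le\kappa_Q\,\beta(R)\,\lambda^t,\qquad t\ge t_Q,\tag{9}
$$
for admissible $w$ and initial conditions of norm at most $R$. For a given observer, $\kappa_Q$ and $t_Q$ depend only on $Q$, while $\beta(R)$ depends only on $R$ and on the law up to time $\bar d$.

**Lemma 2.** The responses $T_i^Q$ form a dense subset of $\mathcal T_i$. Moreover, a bounded $w$ is the disturbance of a motion hidden from $i$ if and only if $\langle\cdot,w\rangle$ is constant on $\mathcal T_i$.

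*Proof:* For bounded $w$ on $t\le0$, let $\tilde\xi^w$ be the unique bounded solution of (7), with residual $\nu^w$.

Suppose that $w$ belongs to a hidden motion. For $t\le-r_i$, the vector $\xi_i$ of this motion is bounded and satisfies (5) with $U_i=0$ and $Y_i=0$. It therefore satisfies (7) with zero residual. Hence $\xi_i=\tilde\xi^w$ and $\nu^w=0$ for $t\le-r_i$. The last line of (5) then gives $e_i(0)=\langle T_i^0,w\rangle$.

Conversely, suppose that $\nu^w(t)=0$ for $t\le-r_i$. On this half-line, $\tilde\xi^w$ satisfies the first two lines of (5) with $U_i=0$ and $Y_i=0$. Its entries are therefore delayed copies of $w$ and of bounded sequences $v$, $x_j$ that solve (1) with zero inputs. Continuing these sequences up to time $0$ gives a hidden motion.

Let $\mathcal V$ be the linear space of all $T_i^Q-T_i^0$. Since
$$\langle T_i^Q-T_i^0,w\rangle=(Q\nu^w)(-r_i),$$
the disturbances of hidden motions are exactly the annihilator of $\mathcal V$. By (4) and the Hahn–Banach theorem, $\mathcal T_i=T_i^0+\overline{\mathcal V}$. Both claims follow. $\square$

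## IV. Main Result

A *walk* $\pi=(i_0,\dots,i_n)$ is a sequence of nodes in which consecutive nodes are adjacent in $\mathcal P$. It has $n$ steps and length $|\pi|=\sum_l\theta_{i_{l-1}i_l}$. Define
$$
c(\pi)=\inf_{T_l\in\mathcal T_{i_l}}\ \sum_{l=1}^n\|T_l-T_{l-1}\|,\qquad
\gamma^*=\sup_{|\pi|>0}\frac{c(\pi)}{|\pi|}.\tag{10}
$$
By Lemma 2, $c(\pi)$ is the value of a convex $\ell_1$ model-matching problem. It is essential that different visits to one node may use different responses. Fixing one response per node shows that $\gamma^*<\infty$.

We first bound every control law from below.

**Lemma 3.** If a law (3) satisfies (P3), then $\gamma\ge\gamma^*$.

*Proof:* First let $i_0=i_n=0$. The tuples $(T_l-T_{l-1})_{l=1}^n$ form an affine subspace of $(\ell_1)^n$, whose distance from the origin in the sum norm is $c(\pi)$. By the Hahn–Banach theorem, there are $w_1,\dots,w_n$ with $\|w_l\|\le1$ such that
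$$
c(\pi)=\sum_{l=1}^n\langle T_l-T_{l-1},w_l\rangle=\sum_{l=1}^{n-1}\langle T_l,w_l-w_{l+1}\rangle
$$
for every choice of $T_l\in\mathcal T_{i_l}$. Each term $\eta_l$ of the last sum is therefore constant on $\mathcal T_{i_l}$. If $i_l=0$, then $\eta_l=0$. Otherwise, by Lemma 2, $w_l-w_{l+1}$ is the disturbance of a motion $m_l$ hidden from $i_l$, and this motion has $e_{i_l}(0)=\eta_l$.

Fix $\bar t$ and define $n$ closed-loop runs. Run $l$ has the disturbance $w_l(t-\bar t)$ on $[0,\bar t]$, and zero afterwards. Run $n$ has zero initial condition. The initial condition of run $l<n$ is that of run $l+1$ plus the states of $m_l$ on $[-\bar t-\bar\tau,-\bar t]$. Nothing is added outside the upstream system of $i_l$, or when $i_l=0$. The motions are bounded, so all these initial conditions lie in a ball that does not depend on $\bar t$.

Let $e_i^{(l)}$ be the value of $e_i(\bar t)$ in run $l$. By Lemma 1,
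$$
\sum_{l=1}^n\big(e^{(l)}_{i_l}-e^{(l)}_{i_{l-1}}\big)
=\sum_{l=1}^{n-1}\big(e^{(l)}_{i_l}-e^{(l+1)}_{i_l}\big)
=\sum_{l=1}^{n-1}\eta_l=c(\pi).
$$
Letting $\bar t\to\infty$ and using (P3) gives $c(\pi)\le\gamma|\pi|$.

For a general walk $\pi$, go from $0$ to $i_0$ along a shortest walk, traverse $\pi$ forward and backward $k$ times, and return to $0$. This closed walk costs at least $2kc(\pi)$ and has length at most $2k|\pi|+2\Theta$. Apply the first case and let $k\to\infty$. $\square$

We now construct a law that matches this bound. For an integer $L\ge N$, let $\gamma_L$ be the maximum of $c(\pi)/|\pi|$ over the walks with $1$ to $L+N$ steps. Suppose that $\gamma>0$ satisfies
$$
\gamma':=\gamma\,(1-2\Theta/L)>\gamma_L.\tag{11}
$$
For each of these finitely many walks, Lemma 2 lets us select filters $Q_0,\dots,Q_n$ with
$$
\sum_{l=1}^n\big\|T_{i_l}^{Q_l}-T_{i_{l-1}}^{Q_{l-1}}\big\|\le\gamma'|\pi|.\tag{12}
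$$
Node $0$ is given a single dummy filter with zero response. Let $\mathcal B_i$ be the finite set of all filters selected at node $i$.

Let $\Pi_i$ be the set of walks that start at $i$ and have at most $L$ steps, including the walk with no steps. For $\pi\in\Pi_i$ and $Q\in\mathcal B_i$, define the constant
$$
W(\pi,Q)=\min_{Q_0=Q,\ Q_l\in\mathcal B_{i_l}}\ \sum_{l=1}^n\big\|T_{i_l}^{Q_l}-T_{i_{l-1}}^{Q_{l-1}}\big\|-\gamma|\pi|.
$$
The control law is (6) with
$$
\psi_i(t)=\max_{\pi\in\Pi_i}\ \min_{Q\in\mathcal B_i}\ \big[(Q\nu_i)(t)+W(\pi,Q)\big].\tag{13}
$$
To analyze it, put
$$
V_\pi(w)=\min_{Q\in\mathcal B_i}\big[\langle T_i^Q,w\rangle+W(\pi,Q)\big],\qquad
\phi_i(w)=\max_{\pi\in\Pi_i}V_\pi(w).
$$

**Lemma 4.** Under (11), $\phi_0\equiv0$ and $\phi_i(0)=0$ for all $i$. Moreover, $|\phi_i(w)-\phi_j(w)|\le\gamma\theta_{ij}$ for every edge $\{i,j\}$ of $\mathcal P$ and all $\|w\|\le1$.

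*Proof:* By (12), $V_\pi(0)\le0$, with equality for the walk with no steps. Hence $\phi_i(0)=0$. Since $\phi_0$ does not depend on $w$, it vanishes.

Let $\|w\|\le1$ and $\pi\in\Pi_j$. By symmetry, it suffices to prove that $V_\pi(w)\le\phi_i(w)+\gamma\theta_{ij}$.

Suppose that $\pi$ has fewer than $L$ steps. Then the walk $(i,\pi)$ belongs to $\Pi_i$. For all $Q'\in\mathcal B_i$ and $Q\in\mathcal B_j$,
$$
\langle T_i^{Q'},w\rangle+\|T_j^Q-T_i^{Q'}\|\ge\langle T_j^Q,w\rangle.
$$
Adding $W(\pi,Q)-\gamma\theta_{ij}$ and minimizing over $Q'$ and $Q$ gives $V_{(i,\pi)}(w)\ge V_\pi(w)-\gamma\theta_{ij}$, as required.

Suppose that $\pi$ has exactly $L$ steps, so that $|\pi|\ge L$. Precede it by a shortest walk from $0$ to $j$, and use the filters selected in (12) for the combined walk. If $Q$ is the filter at the start of $\pi$, then $\langle T_j^Q,w\rangle\le\|T_j^Q\|$ is at most the cost of the first part. Therefore
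$$
V_\pi(w)\le\gamma'(\Theta+|\pi|)-\gamma|\pi|\le\gamma\Theta-(\gamma-\gamma')L=-\gamma\Theta.
$$
On the other hand, let $\sigma\in\Pi_i$ be a shortest walk from $i$ to $0$. The triangle inequality gives $W(\sigma,Q')\ge\|T_i^{Q'}\|-\gamma\Theta$ for every $Q'\in\mathcal B_i$. Hence $\phi_i(w)\ge V_\sigma(w)\ge-\gamma\Theta\ge V_\pi(w)$. $\square$

**Theorem 1.** Under Assumptions 1 and 2, Problem 1 is solvable if and only if $\gamma\ge\gamma^*$. For $\gamma>\gamma^*$, it is solved by the finite-dimensional, time-invariant, piecewise affine law (6), (13), with $L$ large enough. Moreover, for every $L\ge N$,
$$
(1-2\Theta/L)\,\gamma^*\le\gamma_L\le\gamma^*.\tag{14}
$$

*Proof:* Necessity is Lemma 3.

Suppose that (11) holds. By (8) and (13), for large $t$,
$$
e_i(t)=\max_{\pi\in\Pi_i}\min_{Q\in\mathcal B_i}\big[e_i^Q(t)+W(\pi,Q)\big].
$$
Maxima and minima do not enlarge perturbations, and the sets $\mathcal B_i$ are finite. So (9) gives constants $\kappa$ and $t_1$, depending only on these sets, such that
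$$
|e_i(t)-\phi_i(w^t)|\le\kappa\,\beta(R)\,\lambda^t,\qquad t\ge t_1.\tag{15}
$$
Lemma 4 now gives (P1) and (P3).

Since $\mathcal P$ is connected, (P3) makes every $e_i$ bounded. By (1), $b_iu_i(t)+C_iA_i^{r_i}x_i(t)$ is a linear function of $e_i(t+r_i)$, $v(t)$ and $w(t),\dots,w(t+r_i-1)$. It is thus bounded when $v$ is bounded, and Assumption 2(b) gives (P2).

Every $\gamma>\gamma^*$ satisfies (11) for large $L$, which proves the second claim. By Lemma 3, every $\gamma>0$ satisfying (11) is at least $\gamma^*$, which proves (14).

It remains to attain $\gamma^*$. Let $\psi_i^{[k]}$ be the functions (13) for $\gamma^*+1/k$, with constants $\kappa^{[k]}$ and $t_1^{[k]}$ in (15). Choose $k(t)\to\infty$ so slowly that $\kappa^{[k(t)]}\lambda^t\to0$ and eventually $t\ge t_1^{[k(t)]}$. At time $t$, let follower $i$ use $\psi_i^{[k(t+r_i)]}$. By (8), all outputs at time $t$ then satisfy (15) with the same index $k(t)$. Properties (P1)–(P3) follow as before, with $\gamma=\gamma^*$. $\square$

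**Remark 2.** The law runs in a distributed way, but its design uses all the follower models and both graphs. The sets $\mathcal B_i$ and $\Pi_i$ may be exponentially large in $L$.

As in [1], the followers need not know $S$ in advance if the leader reaches all of them. Each relays $S$, applies zero input until $S$ arrives, and then carries out the same design. This changes only finitely many steps, so the optimum is unaffected.

We next ask how much the nonlinearity in (13) is worth. Let $\gamma_{\rm lin}$ be the infimum of the values $\gamma$ for which a linear law, possibly time-varying, solves Problem 1.

**Theorem 2.** Under Assumptions 1 and 2,
$$\gamma^*\le\gamma_{\rm lin}\le2\Theta\gamma^*.$$
For every integer $\Theta\ge1$, the factor $2\Theta$ cannot be reduced, even for unit weights and with $|\cdot|$ the $1$-norm. In the same class there is a system with $N=3\Theta-1$ followers and $\gamma_{\rm lin}\ge N\gamma^*/9>0$.

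*Proof:* A shortest walk from $0$ to $i$ shows that $\inf_{T\in\mathcal T_i}\|T\|\le\Theta\gamma^*$. Given $\varepsilon>0$, choose $Q_i$ with $\|T_i^{Q_i}\|\le\Theta\gamma^*+\varepsilon$. By (9), the linear choice $\psi_i=Q_i\nu_i$ satisfies (P1) and (P3) with $\gamma=2\Theta\gamma^*+2\varepsilon$. Property (P2) follows as in Theorem 1.

For sharpness, take integers $p>k\ge1$ and $w\in\mathbb R^p$ with the $1$-norm. Let $v=\mathrm{col}(v',v'')$, $y_{m0}=v$, and
$$
v'(t+1)=w,\quad v''(t+1)=v',\quad x_i(t+1)=u_i,\quad e_i=x_i+f_iv''.
$$
There are two kinds of followers.

- The $\Theta-1$ *inner* followers measure $v'$ and have $f_i=0$. For them, let $\mathcal A_i$ be the set of all row vectors.
- The *outer* follower $i\in\{1,\dots,p\}$ measures the differences between the entries of $v'$ other than the $i$th. Its vector $f_i$ is any element of
$$\mathcal A_i=\Big\{a:\ a_i=1,\ \sum_ja_j=2k-p\Big\}.$$

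In $\mathcal P$, a path leads from $0$ through the inner followers. Its last node is joined to all outer followers, and these are joined to one another. All weights are $1$, and $\bar{\mathcal G}$ is arbitrary. Both assumptions hold, with $r_i=1$.

In a hidden motion, $e_i(0)=f_iw(-2)$. The only constraint involving $w(-2)$ is $y_{mi}(-1)=0$. For an outer follower, it says that $w(-2)$ lies in the span of the $i$th unit vector and the all-ones vector. For an inner follower, it says that $w(-2)=0$. Thus $\mathcal T_i$ contains every $T$ with $T(2)\in\mathcal A_i$ and $T(s)=0$ for $s\ne2$.

Take a walk with $n$ steps. Group its visits to outer followers into consecutive blocks of $k$ visits, the last possibly shorter. For each block, choose a $\pm1$ vector with exactly $k$ positive entries, including the entries of the followers in that block. Let $a(l)$ be the vector of the latest block begun by position $l$. Before the first block use its vector, and if there is no block use zero. Set
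$$T_l(2)=\Theta^{-1}\,\mathrm{dist}_{\mathcal P}(0,i_l)\,a(l),$$
with all other entries zero. Then $T_l\in\mathcal T_{i_l}$. Each step costs at most $1/\Theta$, plus $2$ if $a(l)$ changes, and there are at most $n/k$ changes. Hence
$$\gamma^*\le1/\Theta+2/k.$$

Now take a linear law, zero initial condition and $t\ge3$. Then $e_i(t)$ is affine in $w$. Let $a^i$ be its coefficient of $w(t-2)$. Lemma 1, applied to the hidden motions generated by an impulse at time $-2$, gives $a^i\in\mathcal A_i$. The entries of $a^1$ have mean $-1+2k/p$, so some $j\ne1$ has $a^1_j\le-1+2k/p$. But $a^j_j=1$, and therefore
$$\gamma_{\rm lin}\ge2-2k/p.$$
In particular, $\gamma^*>0$ by the first part.

With $p=k^2\to\infty$, the ratio of the two bounds tends to $2\Theta$. With $k=\Theta$ and $p=2\Theta$, it equals $\Theta/3\ge N/9$. $\square$

We now evaluate $\gamma^*$ for the standard leader-following system
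$$
\begin{gathered}
v(t+1)=Sv,\qquad x_i(t+1)=Sx_i+Bu_i+Gw_i,\qquad e_i=C(x_i-v),\\
y_{m0}=v,\qquad y_{mi}(t)=\mathrm{col}\big((x_j-x_i)(t-\tau_{ji}+1),\ j\in\bar{\mathcal N}_i\big).
\end{gathered}\tag{16}
$$
Here $CB\ne0$, $G$ has full column rank, and the leader reaches every follower. The disturbance $w=\mathrm{col}(w_1,\dots,w_N)$ carries the maximum norm. Assumption 1 then holds. The term $Gw_i$ can represent a bounded, persistent mismatch between follower $i$ and the leader's model. Put
$$
D=\max_id_{0i},\qquad K_s(i)=\{a:d_{ai}\le s\},
$$
and let $\alpha_s$ be the sum of the absolute values of the entries of $CS^sG$.

Let $\delta(a,a)=0$. For $a\ne b$, let $\delta(a,b)$ be the number of followers among $a$ and $b$. Define
$$
n_s(\pi)=\min_{a_l\in K_s(i_l)}\ \sum_{l=1}^n\delta(a_{l-1},a_l).
$$
In words, a traveler along $\pi$ must always hold a reference node that lies upstream within delay $s$. The traveler pays $1$ for taking up a follower as the reference and $1$ for dropping it.

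**Theorem 3.** For the system (16),
$$
\gamma^*=\sup_{|\pi|>0}\ \frac1{|\pi|}\sum_{s=0}^{D-1}\alpha_s\,n_s(\pi).\tag{17}
$$

*Proof:* Put $w_0=0$. Following paths of least delay shows that a bounded zero-input solution is hidden from $i$ exactly when $v=0$ and, for each $s\ge0$, $x_a(-s)$ is the same for all $a\in K_s(i)$.

Since $K_s(i)\subseteq K_{s+1}(i)$ and $G$ is injective, $w_a(-1-s)$ is then also constant on $K_s(i)$. Conversely, a bounded $w$ with this property vanishes on $\mathcal U_i$ in the distant past, and the solution that it generates from rest is hidden. In every hidden motion,
$$e_i(0)=\sum_{s\ge0}CS^sG\,w_i(-1-s).$$

Fix $s$ and one component of the vectors $w_a$, and let $h$ be the corresponding entry of $CS^sG$. For $T\in\ell_1$ and $a\ge1$, let $\mu(a)$ be the coefficient of that component of $w_a(-1-s)$ in $\langle T,w\rangle$. Define $\mu(0)$ so that $\mu$ has total mass $h$. By (4), $T\in\mathcal T_i$ if and only if $T(0)=0$ and every such signed measure $\mu$ is supported on $K_s(i)$. This also holds for $i=0$.

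The minimization in (10) therefore splits over $s$ and over the components. For $s\ge D$, placing all the mass at node $0$ costs nothing. After scaling, it remains to show that
$$
\min\ \sum_{l=1}^n\sum_{a\ge1}|\mu_l(a)-\mu_{l-1}(a)|=n_s(\pi),\tag{18}
$$
where $\mu_l$ ranges over the signed measures of mass $1$ on $K_s(i_l)$.

Point masses give "$\le$". For "$\ge$", put $f_0=0$ and
$$
f_{l+1}(a)=\min_{b\in K_s(i_l)}\big[f_l(b)+\delta(b,a)\big],\qquad \bar f_l=\min\{f_l,n_s(\pi)\}.
$$
All these functions are $1$-Lipschitz for the metric $\delta$. Consequently, $\bar f_{l+1}=\bar f_l$ on $K_s(i_l)$. Also, $\bar f_n=n_s(\pi)$ on $K_s(i_n)$, because $f_n(a)$ is the least cost of a sequence of references ending at $a$. Telescoping gives
$$
n_s(\pi)=\sum_{l=1}^n\sum_a\big(\mu_l(a)-\mu_{l-1}(a)\big)\big(\bar f_l(a)-\bar f_l(0)\big).
$$
The last factor vanishes at $a=0$ and has modulus at most $1$. This proves (18). $\square$

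**Corollary 1.** For the system (16) with unit delays, let $\mathcal P$ be the undirected graph underlying $\bar{\mathcal G}$, with unit weights. Then, on every such digraph,
$$\gamma^*\ge\sum_{s=0}^{D-1}\frac{\alpha_s}{3s+1}.$$

*Proof:* Take a shortest walk in $\mathcal P$, with $n$ steps, from $0$ to a follower $i$ with $d_{0i}=D$. Let $s<D$. The reference $0$ can serve only the positions $l\le s$, and it cannot serve position $n$. Any other reference can serve at most $2s+1$ positions. If $k\ge1$ followers are used as references, then the cost is at least $2k-1$, and
$$n\le s+k(2s+1)\le(2k-1)(3s+1).$$
Hence $n_s(\pi)\ge n/(3s+1)$, and (17) applies. $\square$

The design conditions of [1] involve the graph only through eigenvalues. The next result shows that no efficiently computable quantity can replace the walks in (17), unless P = NP.

**Theorem 4.** Consider systems (16) with unit delays and one fixed second-order minimum-phase agent, so that the input data are $\bar{\mathcal G}$, $\mathcal P$ and the weights.

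(i) It is NP-hard to approximate $\gamma^*$ within any constant factor.

(ii) For every $k\ge2$, there is an instance with $N=2^{k+1}-2$, $\gamma^*=2/(k-1)$ and $\gamma_{\rm lin}\ge1/2$.

*Proof:* Take
$$
S=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=C^T=\begin{bmatrix}1\\0\end{bmatrix},\quad G=\begin{bmatrix}0\\1\end{bmatrix}.
$$
Then $CB=1$, $S-BCS=0$, $\alpha_1=1$, and all other $\alpha_s$ vanish.

Part (i). Consider $m$ proper subsets that cover a finite set $\Omega$. Let $k\ge2$ be the least number of them that cover it. Create one follower for each element, with the leader as its only in-neighbor. Create one follower for each set, whose in-neighbors are the elements *outside* that set. In $\mathcal P$, join the set followers to one another with weight $1$, and join every follower to the leader with weight $m$.

Any $k-1$ sets miss a common element, which can serve as their common reference. A stretch of $n$ steps among the set followers thus costs at most $2n/(k-1)$. A step to or from the leader costs at most $1\le2m/(k-1)$. On the other hand, a walk through a minimum cover has $k-1$ steps, has no common reference, and cannot use the reference $0$. It costs at least $2$. Therefore $\gamma^*=2/(k-1)$.

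Approximating the size of a minimum set cover within any constant factor is NP-hard [17]. This proves (i).

Part (ii). We use the classical integrality-gap instance of set cover [18]. Let $\Omega=\mathbb F_2^k\setminus\{0\}$, with one set $\{a:a\cdot b=1\}$ for each $b\in\Omega$. A family of these sets covers $\Omega$ exactly when its vectors $b$ span $\mathbb F_2^k$. So $\gamma^*=2/(k-1)$.

Take a linear law, zero initial condition and $t\ge3$. For a set follower $i$, let $\mu_i(a)$ be the coefficient of $w_a(t-2)$ in $e_i(t)$. By Lemma 1, applied to impulses at time $-2$, $\mu_i$ has mass $1$ and is supported on $K_1(i)$. Each node of $K_1(i)$ lies outside $K_1(j)$ for at least half of the set followers $j$. By averaging, some such $j$ satisfies
$$\sum_a|\mu_i(a)-\mu_j(a)|\ge1/2.$$
Hence $\gamma_{\rm lin}\ge1/2$. $\square$

## V. An Example

We take the leader and the communication graph of the example in [1], with followers of the form (16). Thus
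$$
S=\begin{bmatrix}\cos\frac\pi4&\sin\frac\pi4\\-\sin\frac\pi4&\cos\frac\pi4\end{bmatrix},\qquad B=C^T=\begin{bmatrix}1\\0\end{bmatrix},\qquad G=I_2.
$$
The edges are $(0,1)$, $(1,2)$, $(2,3)$, $(3,1)$, $(3,4)$ and $(4,3)$, all with unit delay. Let $\mathcal P$ be the underlying undirected graph, with unit weights. The only zero of a follower is $\cos\frac\pi4$, so Assumption 2 holds. We have $D=4$ and $(\alpha_0,\dots,\alpha_3)=(1,\sqrt2,1,\sqrt2)$.

On the walk $(0,1,2,3,4)$ we have $n_0=7$. The sets $K_1(0)=\{0\}$, $K_1(2)=\{1,2\}$ and $K_1(4)=\{3,4\}$ are disjoint, so $n_1\ge3$. Since $0\notin K_3(4)$, we have $n_2,n_3\ge1$. Theorem 3 gives
$$\gamma^*\ge\frac{7+3\sqrt2+1+\sqrt2}{4}=2+\sqrt2.$$

For the reverse inequality, choose one response $T_i\in\mathcal T_i$ per follower by using the following unit-mass measures in the proof of Theorem 3. Here $[a]$ is the point mass at node $a$.

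| | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|
| $s=0$ | $[1]$ | $[2]$ | $[3]$ | $[4]$ |
| $s=1$ | $[0]$ | $[2]$ | $\frac12[2]+\frac12[3]$ | $[3]$ |
| $s=2,3$ | $[3]$ | $[3]$ | $[3]$ | $[3]$ |
| $s\ge4$ | $[0]$ | $[0]$ | $[0]$ | $[0]$ |

The edge $\{0,1\}$ costs $\alpha_0+\alpha_2+\alpha_3$, and every other edge costs $2\alpha_0+\alpha_1$. Both numbers equal $2+\sqrt2$. Hence the optimum over all distributed laws is
$$\gamma^*=2+\sqrt2\approx3.41.$$
On this small graph one response per node suffices, so $\gamma_{\rm lin}=\gamma^*$.

For comparison, suppose that each follower simply cancels the error that it predicts from its latest known offset to the leader. This corresponds to $[i]$ for $s<d_{0i}$ and to $[0]$ afterwards. The worst mismatch on the edge $\{3,4\}$ is then $4+3\sqrt2\approx8.24$.

## VI. Conclusion

For detectable, minimum-phase followers with one input and one regulated output, we have found exactly which tolerances can be guaranteed under bounded disturbances and noise, on any directed graph with constant delays. A linear distributed observer with a static max–min correction comes arbitrarily close to this limit. Linear laws can miss it by a factor proportional to the size of the network.

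The lower bound remains valid for non-minimum-phase followers, but we have not determined their optimum with bounded states. Vector tolerances and unknown time-varying delays also remain open.
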